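# The Hurwicz Bias of Local Polynomial Estimators for Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a time series, a local polynomial fit cannot be analysed by conditioning on the design, and its bias is customarily identified with the centering constant of a limit theorem. We compute the expectation itself. The kernel is symmetric and compactly supported, the bandwidth $h$ obeys polynomial rate conditions, and the fit is set to zero when the design matrix is nearly singular. For rapidly mixing processes with smooth pair distributions, the estimator of the $\nu$th derivative carries, besides its smoothing bias, the bias $-H^{(\nu)}(x)/n$. The function $H$ is explicit and does not depend on the kernel, the bandwidth or the degree. For a $\rho$-mixing scalar diffusion observed over a span $T$ at intervals $o(h^2)$, the extra bias of the drift estimator is $-\{2F(x)-1\}/\{Tf(x)\}$, where $F$ and $f$ are the stationary distribution function and density. The local linear slope then has a negative bias of order $1/(Th)$ for every such kernel. When $Th^2\to0$, this bias dominates the sampling error of an averaged slope along a single path.

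*AMS subject classification.* Primary 62G08. Secondary 62M10, 62M05.

*Key words and phrases.* Autoregression, drift estimation, Hurwicz bias, local polynomial fitting, mixing processes.

## 1 Introduction

Much of the appeal of local polynomial fitting rests on a simple calculation. For independent observations one conditions on the design and reads the bias and variance off the least squares formula (Fan (1992), Ruppert and Wand (1994)). In particular, the fit is unbiased for polynomials. Masry and Fan (1993) proved asymptotic normality for mixing processes. They pointed out that conditioning is then unavailable, since in an autoregression the design fixes the responses, and they borrowed the bias expression of the independent case as a centering constant. Later work brought autoregression and regression closer still, through strong approximation (Neumann and Kreiss (1998)) and asymptotic equivalence (Grama and Neumann (2006)). None of these results determines the expectation of the estimator.

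There is reason to think that dependence changes it. Least squares in a linear autoregression is biased (Hurwicz (1950)), by about $-(1+3\rho)/n$ in the first-order model with an intercept (Kendall (1954), Marriott and Pope (1954)). See Bao and Ullah (2007) and Tang and Chen (2009) for parametric extensions, and Miller and Sanjurjo (2018) for binary sequences. In simulations, Chapman and Pearson (2000) found that kernel estimators of a linear drift display spurious nonlinear mean reversion. We know of no formula for this effect for a local fit. Robinson (1986) examined how dependence affects the variability of kernel estimators. The actual moments of local linear fits were studied for independent data by Fan (1993), Seifert and Gasser (1996) and Hall and Marron (1997).

The setting is as follows. Let $(X_i,Y_i)$, $1\le i\le n$, come from a stationary sequence, for instance with $Y_i=X_{i+d}$. Put $m(x)=E(Y_0\mid X_0=x)$ and $\varepsilon_i=Y_i-m(X_i)$. The local polynomial fit minimizes
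$$\sum_{i=1}^n\Big(Y_i-\sum_{j=0}^p\beta_j(X_i-x)^j\Big)^2K\Big(\frac{X_i-x}{h}\Big),\tag{1.1}$$
and $\hat m^{(\nu)}(x)=\nu!\hat\beta_\nu$ estimates $m^{(\nu)}(x)$. We ask for $E\hat m^{(\nu)}(x)$.

Only about $nh$ observations enter (1.1), so one might guess an extra bias of order $1/(nh^{\nu+1})$. For a fixed, rapidly mixing process with smooth pair distributions, we show that the order is $1/n$ for every $\nu$, and that the coefficients are the derivatives of one function. For a finely sampled $\rho$-mixing diffusion the answer is different. The extra bias of the drift estimator depends only on the stationary law and points towards its median, while the bias of the local linear slope grows as the window shrinks. All results concern interior points.

Expanding the inverse of the design matrix is the classical route to parametric bias formulas. For a fixed process the usual remainder bound, of order $(nh)^{-3/2}$, is too crude for small bandwidths. We replace it by a decoupling over nested time neighbourhoods, in the manner of Tikhomirov (1980).

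Section 2 obtains the variance of the fit and a general expansion of its mean. The bias formulas and their consequences are in Section 3.

## 2 Mean and Variance of the Fit

### 2.1 Preliminaries

Throughout, $K$ is a bounded symmetric probability density vanishing outside $[-1,1]$, and $K_h(t)=K(t/h)/h$. Vectors are indexed by $0,\dots,p$, with unit vectors $e_\nu$. Let $z(t)=(1,t,\dots,t^p)^T$ and $z_u=z((u-x)/h)$, and put
$$S=\int zz^TK,\qquad \tilde S=\int zz^TK^2,\qquad A_i=K_h(X_i-x)z_{X_i}z_{X_i}^T,$$
$$S_n=\frac1n\sum_{i=1}^nA_i,\qquad t_n=\frac1n\sum_{i=1}^nK_h(X_i-x)z_{X_i}Y_i .$$
Then $\hat m^{(\nu)}(x)=\nu!h^{-\nu}\hat\theta_\nu$, where $\hat\theta=S_n^{-1}t_n$.

For $p\ge1$ this estimator can have infinite variance even for independent data (Seifert and Gasser (1996)). We therefore set $\hat\theta=0$ when the smallest eigenvalue of $S_n$ is below $\tau_N$. Here $N=n$ for a fixed process and $N=T$ for a diffusion. The threshold is any sequence with $\tau_N\to0$ and $\tau_N\ge N^{-D}$ for some $D$. A quantity is called *negligible* if it is $O(N^{-k})$ for every $k$. The letter $C$ denotes a generic constant.

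Let $f$ be the density of $X_0$, and let $\bar S=ES_n$. The population version of the fit is described by the operators
$$\mathcal C\phi=\bar S^{-1}\int K_h(u-x)z_u\phi(u)f(u)\,du,\qquad \Pi\phi(v)=z_v^T\,\mathcal C\phi .$$
If $f$ is continuous and positive at $x$, then $\bar S\to f(x)S$. Both operators are then bounded in the supremum norm on $[x-h,x+h]$, uniformly for small $h$. Moreover $\Pi$ reproduces polynomials of degree at most $p$.

Put $\theta=\mathcal Cm$ and $\bar m_\nu(x)=\nu!h^{-\nu}\theta_\nu$. This quantity does not involve the serial dependence. It equals $m^{(\nu)}(x)$ when $m$ is a polynomial of degree at most $p$. If $m$ has $p+1$ continuous derivatives, Taylor's formula gives the usual smoothing bias
$$\bar m_\nu(x)-m^{(\nu)}(x)=\frac{\nu!\,B_\nu\,m^{(p+1)}(x)}{(p+1)!}h^{p+1-\nu}+o(h^{p+1-\nu}),\tag{2.1}$$
where $B_\nu=e_\nu^TS^{-1}\int z(t)t^{p+1}K(t)\,dt$.

Finally, with $r=m-\Pi m$, let
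$$Z_i'=K_h(X_i-x)z_{X_i}\varepsilon_i,\qquad Z_i''=K_h(X_i-x)z_{X_i}r(X_i),\qquad Z_i=Z_i'+Z_i''.$$
A bar on these variables denotes the sample average. We have $E(Z_0'\mid X_0)=0$, $EZ_0''=0$ and $t_n=S_n\theta+\bar Z$.

### 2.2 Results

Write $\sigma^2(u)=\operatorname{var}(Y_0\mid X_0=u)$, and let $\alpha(\ell)$ be the strong mixing coefficients of $\{(X_i,Y_i)\}$.

**Condition 1.**

i) The functions $f$ and $\sigma^2$ are continuous at $x$, $f(x)>0$, and $m$ has $p+1$ continuous derivatives near $x$.

ii) On a fixed neighbourhood of $(x,x)$, each pair $(X_0,X_\ell)$ with $\ell\ne0$ has a density $f_\ell$, and
$$E(1+\varepsilon_0^2\mid X_0=u,X_\ell=v)\,f_\ell(u,v)\le C .$$

iii) $EY_0^4<\infty$, and $\ell^k\alpha(\ell)\to0$ for every $k$.

iv) $n^{\delta-1}\le h\le n^{-\delta}$ for some $\delta>0$.

We put $L=\lceil N^{\delta/4}\rceil$.

**Theorem 1.** *Under Condition 1, with $V_\nu=e_\nu^TS^{-1}\tilde SS^{-1}e_\nu$,*
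$$nh^{2\nu+1}\operatorname{var}\hat m^{(\nu)}(x)\to(\nu!)^2V_\nu\,\sigma^2(x)/f(x).$$

Thus the variance of the limit law of Masry and Fan is also the actual variance. The mean contains a new term.

**Theorem 2.** *Under Condition 1,*
$$E\hat\theta-\theta=-\frac1n\sum_{|\ell|\le L}\bar S^{-1}E\big(A_\ell\bar S^{-1}Z_0\big)+O\Big(\frac{L^2}{n^2h}\Big).\tag{2.2}$$

### 2.3 Proofs

The mixing inequalities that we use are collected in Lemma 2, at the end of the paper.

**Lemma 1.** *Let $\{a_i\}$ be a stationary sequence, possibly depending on $N$, with $|a_1|\le C/h$ and $E|a_1|\le C$. Suppose that its mixing coefficients decay faster than every power, uniformly in $N$, and that $N^{\delta-1}\le h\le1$. Then for every $q$,*
$$\Big\|N^{-1}\sum_{i=1}^N(a_i-Ea_i)\Big\|_q=O\big((L/Nh)^{1/2}\big).$$

*Proof.* We may take $q$ even. Split the indices into residue classes modulo $L$. Each class has at most $k=\lceil N/L\rceil$ elements, and $kh\ge1$ for large $N$. Expand the $q$th power of a centered class sum. By Lemma 2 a), its expectation differs from the value under independence by $O(k^qh^{-q}\alpha(L))$, which is negligible. Under independence, Rosenthal's inequality gives the bound $C\{(k/h)^{q/2}+kh^{1-q}\}\le C(k/h)^{q/2}$. Now add the $L$ norms. □

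Apply the lemma to the entries of $A_i$. By Markov's inequality, the event $|S_n-\bar S|>N^{-\delta/4}$ has negligible probability. Choose a smooth, compactly supported function $\Psi$ on the symmetric matrices that coincides with matrix inversion near $f(x)S$. For large $N$,
$$\hat\theta-\theta=\Psi(S_n)\bar Z+R_0,\tag{2.3}$$
where $R_0$ vanishes off that event and $|R_0|\le CN^D(1+|\bar Z|)$. Since $\|\bar Z\|_4$ grows at most polynomially, $\|R_0\|_2$ is negligible.

*Proof of Theorem 1.* The matrix $\Psi(S_n)-\bar S^{-1}$ is bounded, and is $O(n^{-\delta/4})$ off an event of negligible probability. By (2.3), it suffices to show that $nh\operatorname{cov}(\bar Z)\to f(x)\sigma^2(x)\tilde S$. Lag zero gives this limit. By Condition 1 ii), applied to $\ell$ and $-\ell$, the lags $0<|\ell|\le L$ contribute $O(Lh)=o(1)$. The remaining lags are negligible by Lemma 2 b). □

*Proof of Theorem 2.* We treat $Z'$ and $Z''$ in turn, writing $\zeta$ for either. Let $\Lambda=\{\ell:0<|\ell|\le L\}$ for $Z'$, and $\Lambda=\{\ell:|\ell|\le L\}$ for $Z''$. Since $r=O(h^{p+1})$ on the window, Condition 1 ii) gives in both cases
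$$\sum_{\ell\in\Lambda}E|A_\ell||\zeta_0|=O(L).\tag{2.4}$$

Fix $i$. With all sums restricted to $1\le j\le n$, put
$$M=\frac1n\sum_{j-i\in\Lambda}A_j,\qquad R_k=\frac1n\sum_{|j-i|>kL}A_j\quad(k=1,2),\qquad M_0=S_n-R_1-M .$$
Thus $M_0=A_i/n$ for $Z'$ and $M_0=0$ for $Z''$. In both cases $E(\zeta_i\mid M_0)=0$.

The segment from $R_1+M_0$ to $S_n$ lies within $O(L/nh)$ of $R_2$. Hence
$$\Psi(S_n)\zeta_i=\Psi(R_1+M_0)\zeta_i+\Psi'(R_2)[M]\,\zeta_i+O\big(|M||\zeta_i|L/nh\big).\tag{2.5}$$
By (2.4), the last term has expectation $O(L^2/n^2h)$.

For the other two terms we decouple. Let $\chi(R)=\int\hat\chi(y)e^{\mathrm i\langle y,R\rangle}dy$ be smooth and compactly supported. Suppose that $\eta$ and $M_0$ depend on a stretch of observations, and that $R=R^-+R^+$, where $R^-$ and $R^+$ depend on observations at least $L$ steps before and after that stretch. Apply Lemma 2 b) twice to separate the three factors, and once more to reunite the outer two. This gives
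$$E\,\eta\,\chi(R+M_0)=\int\hat\chi(y)\,E\big(\eta e^{\mathrm i\langle y,M_0\rangle}\big)\,E\big(e^{\mathrm i\langle y,R\rangle}\big)\,dy+O\big(\|\eta\|_2\,\alpha(L)^{1/2}\big).\tag{2.6}$$

Take $R=R_1$, and let $\eta$ be an entry of $\zeta_i$. The integral in (2.6) vanishes, so the first term of (2.5) has negligible mean.

Next take $R=R_2$, replace $M_0$ by $0$, and let $\eta$ be a product of entries of $M$ and $\zeta_i$. Then (2.6) allows us to replace $\Psi'(R_2)$ in (2.5) by its expectation, at negligible cost. By Taylor's formula and Lemma 1,
$$E\Psi'(R_2)=E\Psi'(S_n)+O(L/nh)=\Psi'(\bar S)+O(L/nh).$$
Since $\Psi'(\bar S)[M]=-\bar S^{-1}M\bar S^{-1}$, averaging over $i$ yields
$$E\Psi(S_n)\bar\zeta=-\frac1n\sum_{\ell\in\Lambda}\Big(1-\frac{|\ell|}n\Big)\bar S^{-1}E(A_\ell\bar S^{-1}\zeta_0)+O\Big(\frac{L^2}{n^2h}\Big).$$
By (2.4), the factors $1-|\ell|/n$ may be dropped. The omitted term $\ell=0$ for $Z'$ is zero. Adding the two cases and using (2.3) proves (2.2). □

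## 3 The Hurwicz Bias

### 3.1 Main results

The failure of the conditional argument is measured by the functions
$$g_\ell(u,v)=E(\varepsilon_0\mid X_0=u,X_\ell=v)\,\frac{f_\ell(u,v)}{f(u)f(v)},\qquad \ell\ne0 .$$
They vanish when the errors have mean zero given the whole design.

**Condition 2.** On a closed square centered at $(x,x)$, the $g_\ell$ have $\nu$ continuous derivatives, and $\sum_{\ell\ne0}\|g_\ell\|_{C^\nu}<\infty$.

Define
$$H(u)=\sum_{\ell\ne0}g_\ell(u,u).\tag{3.1}$$

**Theorem 3.** *Let $0\le\nu\le p$. Under Conditions 1 and 2, if $nh^{\nu+1}\ge n^\delta$, then*
$$E\hat m^{(\nu)}(x)=\bar m_\nu(x)-\frac{H^{(\nu)}(x)}n+o\Big(\frac1n\Big).$$

The proof is given in Section 3.2.

**Remark 1.** Suppose that $H^{(\nu)}(x)\neq0$ and $B_\nu m^{(p+1)}(x)\ne0$. Within the range of Theorem 3, the customary expression (2.1) is the leading term of the actual bias if and only if $nh^{p+1-\nu}\to\infty$. For a local linear estimator of $m$, this means $nh^2\to\infty$.

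**Remark 2.** For one series the new term is smaller than the standard deviation, but it does not average out. In the mean of the fits from $k$ independent series, it dominates the standard deviation once $kh^{2\nu+1}/n\to\infty$, provided that $H^{(\nu)}(x)\ne0$. Because it is proportional to $1/n$, the half-sample jackknife of Quenouille (1949), applied with a common bandwidth, reduces it to $o(1/n)$.

**Example 1.** Let $Y_i=X_{i+1}$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

a) Suppose that $X_{i+1}=m(X_i)+\varepsilon_i$, with independent standard normal errors and a bounded $m\in C^{p+1}$. Then $g_\ell=0$ for $\ell<0$, and $g_1(u,v)f(v)=(v-m(u))\varphi(v-m(u))$. If $p_\ell$ is the $\ell$-step transition density, then for $\ell\ge2$
$$g_\ell(u,v)f(v)=\int(y-m(u))\,\varphi(y-m(u))\,\{p_{\ell-1}(y,v)-f(v)\}\,dy .$$
The chain is uniformly ergodic, so the expression in braces and its $v$-derivatives decay geometrically, uniformly in $y$. Conditions 1 i)–iii) and 2 hold.

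b) For the Gaussian autoregression $m(u)=\rho u$ with unit stationary variance and $|\rho|<1$, the conditions again hold. For $\ell\ge1$,
$$E(\varepsilon_0\mid X_0=u,X_\ell=v)=\frac{(1-\rho^2)\rho^{\ell-1}(v-\rho^\ell u)}{1-\rho^{2\ell}},$$
and therefore
$$H(x)=(1-\rho^2)\,x\sum_{\ell\ge1}\frac{\rho^{\ell-1}}{(1+\rho^\ell)\sqrt{1-\rho^{2\ell}}}\exp\Big(\frac{\rho^\ell x^2}{1+\rho^\ell}\Big).\tag{3.2}$$
For $p\ge1$ there is no smoothing bias, so (3.2) is the local counterpart of Kendall's formula. At $\rho=0$ it gives his slope bias $-1/n$. For $\rho>0$ it is strongly nonlinear, although $m$ is linear. As $\rho\uparrow1$, the Riemann sum (3.2) tends to
$$2x\int_0^1\frac{e^{tx^2/(1+t)}}{(1+t)\sqrt{1-t^2}}\,dt=\frac{2\Phi(x)-1}{\varphi(x)},$$
as the substitution $y^2=(1-t)/(1+t)$ shows.

The form of this limit is not special to the Gaussian model. Consider a diffusion
$$d\xi_t=b(\xi_t)\,dt+s(\xi_t)\,dW_t,$$
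and estimate its drift from $X_i=\xi_{i\Delta}$ and $Y_i=(X_{i+1}-X_i)/\Delta$. The span of the record is $T=n\Delta$, and $m$ now depends on $\Delta$.

**Condition 3.**

i) The process is stationary on an open interval $\mathcal I$, whose ends it does not reach. On $\mathcal I$, the functions $b$ and $s$ are locally Lipschitz and of at most linear growth, and $s>0$.

ii) The maximal correlation between $\xi_0$ and $\xi_t$ is at most $e^{-\lambda t}$, for some $\lambda>0$.

iii) $T$ and $1/\Delta$ are integers, $T\to\infty$, $h\to0$, $\Delta=o(h^2)$, and $Th\ge T^\delta$ for some $\delta>0$.

Parts i) and ii) cover the Ornstein–Uhlenbeck process, and the square-root process when zero is inaccessible. Let $F$ be the stationary distribution function. For independent $U,U'$ with density $K$, put
$$\kappa=E\big\{S^{-1}z(U')\;z(U')^TS^{-1}z(U)\;\operatorname{sgn}(U'-U)\big\}.$$

**Theorem 4.** *Under Condition 3, for every $x\in\mathcal I$,*
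$$E\hat m(x)=\bar m_0(x)-\frac{2F(x)-1}{Tf(x)}+o\Big(\frac1T\Big),\tag{3.3}$$
$$E\hat m^{(\nu)}(x)=\bar m_\nu(x)-\frac{\nu!\,\kappa_\nu+o(1)}{Th^\nu f(x)},\qquad 1\le\nu\le p .$$
*We have $\kappa_\nu=0$ for even $\nu$. If $p=1$ or $2$, then*
$$\kappa_1=\frac1{EU^2}\int d(t)^2\,dt>0,\tag{3.4}$$
*where $d(t)$ is the distance in $L^2(K)$ from $1_{(t,\infty)}$ to the polynomials of degree at most $p$.*

For $p=1$, formula (3.4) gives $\kappa_1=2/5$ for the uniform kernel and $\kappa_1=4/7$ for the Epanechnikov kernel.

The bias of the slope is large enough to be seen in a single realization.

**Theorem 5.** *Under Condition 3, let $p\ge1$, and let $w$ be Lipschitz with compact support in $\mathcal I$. Then*
$$\int w(x)\{\hat m'(x)-\bar m_1(x)\}\,dx=-\frac{\kappa_1}{Th}\int\frac{w}{f}+o_P\Big(\frac1{Th}\Big)+O_P(T^{-1/2}).$$
*In particular, if $Th^2\to0$, then $Th$ times the left side converges in probability to $-\kappa_1\int w/f$.*

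**Example 2.** If $b$ is affine, so is $m$, and $\bar m_\nu=b^{(\nu)}+O(\Delta)$ for $p\ge1$. When $T\Delta\to0$, the whole bias of the estimated drift is therefore $-\{2F(x)-1\}/\{Tf(x)\}+o(1/T)$. This is a pull towards the median that is strongest where the density is small, which is the shape that Chapman and Pearson (2000) observed. For $p=1$ or $2$, the estimated slope overstates mean reversion at every $x$, whatever kernel is used.

**Remark 3.** Theorems 3 and 4 hold at fixed points and do not describe the extremes of the sample range. The intermediate sampling regime $\Delta\asymp h^2$ is not covered.

### 3.2 Proof of Theorem 3

Since $L^2=o(nh^{\nu+1})$, the remainder in (2.2) is $o(h^\nu/n)$. It remains to show that the $\nu$th entry of the sum in (2.2) equals $h^\nu H^{(\nu)}(x)/\nu!+o(h^\nu)$.

Consider first $Z'$. The term $\ell=0$ vanishes. For $\ell\ne0$, conditioning on $(X_0,X_\ell)$ gives
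$$\bar S^{-1}E(A_\ell\bar S^{-1}Z_0')=\mathcal C\tilde g_\ell,\qquad\text{where}\quad \tilde g_\ell(v)=\{\Pi g_\ell(\cdot,v)\}(v).$$
Let $q_\ell$ be the Taylor polynomial of $g_\ell$ at $(x,x)$ of total degree $\nu$. By Condition 2 and dominated convergence,
$$\sum_{\ell\ne0}\ \sup_{|u-x|,|v-x|\le h}|g_\ell(u,v)-q_\ell(u,v)|=o(h^\nu).$$
As $\mathcal C$ and $\Pi$ are bounded, we may replace $g_\ell$ by $q_\ell$. Since $\nu\le p$, the operator $\Pi$ reproduces $q_\ell(\cdot,v)$. Thus $\tilde q_\ell(v)=q_\ell(v,v)$, which is the Taylor polynomial of $v\mapsto g_\ell(v,v)$. The $\nu$th entry of $\mathcal C\tilde q_\ell$ is therefore $(h^\nu/\nu!)(d/dx)^\nu g_\ell(x,x)$. Summing over $\ell$ gives the required expression.

It remains to show that $Z''$ contributes $o(h^\nu)$. The lags $\ell\ne0$ contribute $O(Lh^{p+1})=o(h^p)$. Lag zero contributes $O(h^p)$, which settles the case $\nu<p$.

Let $\nu=p$. Uniformly for $|t|\le1$, we have $r(x+ht)=h^{p+1}\{c\,q(t)+o(1)\}$. Here $c=m^{(p+1)}(x)/(p+1)!$, and $q$ is the monic orthogonal polynomial of degree $p+1$ for $K$. The $p$th entry of the lag zero term is then
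$$\frac{c\,h^p}{f(x)}\int\big(e_p^TS^{-1}z\big)\big(z^TS^{-1}z\big)\,q\,K^2+o(h^p).$$
By the symmetry of $K$, the first factor of the integrand has the parity of $p$, the second is even, and $q$ has the parity of $p+1$. The integral vanishes. □

### 3.3 Proofs of Theorems 4 and 5

We use the following standard facts about recurrent scalar diffusions (see Hansen, Scheinkman and Touzi (1998) and Kutoyants (2004)). The density $f$ is proportional to $s^{-2}\exp\int2b/s^2$, so it is locally Lipschitz. The integral of $1/(s^2f)$ diverges at both ends of $\mathcal I$. The transition operators $P_t=e^{t\mathcal L}$ are self-adjoint on $L^2(f)$. A function $\gamma$ in the domain of $\mathcal L$ has a locally absolutely continuous derivative, and
$$\mathcal L\gamma=\frac{(s^2f\gamma')'}{2f},\qquad \mathcal E(\gamma):=-\int\gamma\,\mathcal L\gamma\,f=\frac12\int s^2\gamma'^2f .$$

Fix a compact interval $J\subset\mathcal I$ whose interior contains $x$, or the support of $w$. A *window function* is a function bounded by $C/h$ that vanishes outside an interval of length $4h$, this interval being at a fixed distance from the ends of $J$. All estimates below are uniform over window functions. For window functions $\phi$ and $a$, write $\bar\phi=\int\phi f$ and
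$$\langle\phi\rangle=\frac1n\sum_{i=1}^n\phi(X_i)-\bar\phi,\qquad [a]=\frac1n\sum_{i=1}^na(X_i)\varepsilon_i .$$

*Step 1: short times.* Start the process at $u\in J$. Linear growth gives $\|\xi_t-u\|_q\le C\sqrt t$ for $t\le2$ and every $q$. Also $|b(v)-b(u)|+|s(v)-s(u)|\le C|v-u|$ for all $v\in\mathcal I$. Hence $\xi_\Delta-u-s(u)W_\Delta$ is $O(\Delta)$ in every $L^q$, and
$$m(u)=b(u)+O(\sqrt\Delta),\qquad\|\varepsilon_0\|_q\le C\Delta^{-1/2},\qquad\omega(u):=\Delta\sigma^2(u)=s^2(u)+O(\sqrt\Delta).\tag{3.5}$$
In particular $r=O(h)$ on the window. The $\varepsilon_i$ are martingale differences, so
$$E[a][a']=T^{-1}\int aa'\omega f=O(1/Th).\tag{3.6}$$

*Step 2: the Poisson equation.* Let $\gamma=\int_0^\infty P_t(\phi-\bar\phi)\,dt$, so that $\mathcal L\gamma=\bar\phi-\phi$. Integrating once gives
$$\tfrac12s^2(u)f(u)\gamma'(u)=\bar\phi F(u)-\int_{v<u}\phi(v)f(v)\,dv.\tag{3.7}$$
The constant of integration is zero, because otherwise $\mathcal E(\gamma)$ would be infinite.

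By (3.7), the part of $\mathcal E(\gamma)$ coming from the window is $O(h)$. Outside the window, the right side of (3.7) is $\bar\phi F$ or $-\bar\phi(1-F)$, and this part is $O(\bar\phi^2)$. The integrals involved are finite because $\mathcal E(\gamma)<\infty$ for any one $\phi$ with $\bar\phi\ne0$. Therefore $\mathcal E(\gamma)=O(1)$. If $\int\phi(u)\,du=0$, then $\bar\phi=O(h)$ and $\mathcal E(\gamma)=O(h)$.

Condition 3 ii) gives $\|\gamma\|_2^2\le\mathcal E(\gamma)/\lambda\le C$. It follows that $\gamma$ and $\gamma'$ are bounded on $J$, and that $\gamma'$ is Lipschitz there with constant $C/h$.

Since $0\le(1-e^{-t})^{-1}-t^{-1}\le1$ for $t>0$, the spectral theorem gives
$$\Delta\sum_{\ell\ge0}P_{\ell\Delta}(\phi-\bar\phi)=\gamma+\Delta\psi,\qquad\|\psi\|_2\le\|\phi\|_2\le Ch^{-1/2}.\tag{3.8}$$
The autocovariances of $\phi(X_i)$ are nonnegative, so $E\langle\phi\rangle^2\le2T^{-1}\{\mathcal E(\gamma)+C\Delta/h\}$. Thus
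$$E\langle\phi\rangle^2=O(1/T),\qquad\text{and}\qquad E\langle\phi\rangle^2=O(h/T)\ \text{ if }\int\phi(u)\,du=0.\tag{3.9}$$

*Step 3: unit blocks.* Group the indices into $T$ consecutive blocks of length $1/\Delta$. Let $\phi_j^\circ$ and $a_j^\bullet$ be the sums of $\Delta\phi(X_i)$ and $\Delta a(X_i)\varepsilon_i$ over block $j$. These sequences are geometrically mixing, uniformly in $\Delta$. We claim that for every $q$,
$$\|\phi_1^\circ\|_q\le C,\qquad\|a_1^\bullet\|_q\le Ch^{-1/2}.\tag{3.10}$$

Let $I$ be the interval carrying $\phi$, and let $I^+$ be its enlargement by $h$ on each side. Started in $I$, the process is in $I^+$ at any given time $t\le\Delta$ with probability at least $1/2$, since $\Delta=o(h^2)$. Hence, for $u\in I$,
$$E_u\,\Delta\sum_{i=0}^{1/\Delta}1_I(X_i)\le2E_u\int_0^21_{I^+}(\xi_t)\,dt\le Ch .$$
The last bound is Itô's formula for a convex function with second derivative $1_{I^+}$ and first derivative $O(h)$. Expanding $(\phi_1^\circ)^q$ over ordered indices and applying the Markov property repeatedly (Khasminskii's argument) gives the first half of (3.10).

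For the second half, use Rosenthal's martingale inequality. By (3.5), the predictable variation of $a_1^\bullet$ is at most $Ch^{-1}|a|_1^\circ$. The $q$th moments of its increments add up to $O(h^{-q/2}(\Delta/h)^{q/2-1})$. This proves (3.10).

Now consider the joint fourth cumulant of two variables of type $\langle\cdot\rangle$ and two more of either type, and expand it over block indices. Terms whose ordered indices have a gap larger than $L$ are negligible by Lemma 2 b). There are $O(TL^3)$ other terms, each $O(T^{-4}h^{-1})$. Since $L^3=o(Th)$,
$$\text{each such cumulant is }o(T^{-2}).\tag{3.11}$$
With (3.9), this gives $\|S_n-\bar S\|_4^2=O(1/T)$.

*Step 4: the cross covariance.* We show that
$$T\,E\langle\phi\rangle[a]=\iint a(u)\phi(v)\{2F(u)-1+\operatorname{sgn}(v-u)\}f(v)\,du\,dv+o(1).\tag{3.12}$$
The left side equals $\sum_{|j|<T}(1-|j|/T)E\phi_j^\circ a_0^\bullet$. By (3.10) and mixing, it differs by $O(L^2T^{-1}h^{-1/2})=o(1)$ from
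$$\sum_{j\in\mathbb Z}E\phi_j^\circ a_0^\bullet=\Delta\sum_{\ell\ge1}E\,a(X_0)\varepsilon_0\phi(X_\ell)=E\,a(X_0)\varepsilon_0\{\gamma(X_1)+\Delta\psi(X_1)\}.$$
Here we used the Markov property and (3.8). By the Cauchy–Schwarz inequality, the term in $\psi$ is $O(\sqrt\Delta/h)=o(1)$.

For $X_0$ in the window of $a$, Step 2 gives
$$|\gamma(X_1)-\gamma(X_0)-\gamma'(X_0)(X_1-X_0)|\le C(X_1-X_0)^2/h+|\gamma(X_1)|\,1\{X_1\notin J\}.$$
The first term on the right contributes $O(\sqrt\Delta/h)$, by (3.5). The second contributes $o(1)$ by the Cauchy–Schwarz inequality, because $\|\gamma\|_2\le C$ and the conditional probability of leaving $J$ is $O(\Delta^k)$ for every $k$. The term $\gamma(X_0)$ contributes zero. What remains is
$$\int a\,\omega\,\gamma'f=\int a\,s^2f\gamma'+o(1),$$
and (3.7) turns this into (3.12).

*Step 5: proof of Theorem 4.* Lemma 1 applies to the block sums with $N=T$, so (2.3) holds. By (3.6) and (3.9), $\|\bar Z'\|_2=O((Th)^{-1/2})$ and $\|\bar Z''\|_2=O(hT^{-1/2})$. Expanding $\Psi$ about $\bar S$ gives
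$$\hat\theta-\theta=\bar S^{-1}\bar Z-Q+R,\qquad Q=\bar S^{-1}(S_n-\bar S)\bar S^{-1}\bar Z',\tag{3.13}$$
where $E|R|=O(T^{-3/2}h^{-1/2}+h/T)=o(1/T)$. The first term has mean zero. Apply (3.12) to the entries of $Q$, rescale $u$ and $v$, and use $S^{-1}Ez(U)=e_0$. We obtain
$$T\,EQ\to\{(2F(x)-1)e_0+\kappa\}/f(x).\tag{3.14}$$
The substitution $(U,U')\mapsto(-U,-U')$ shows that $\kappa_\nu=0$ for even $\nu$. This proves both expansions.

For $p=1$ or $2$, we have $e_1^TS^{-1}z(t)=t/EU^2$. Let $k(t,t')=z(t)^TS^{-1}z(t')$. This is the kernel of the orthogonal projection of $L^2(K)$ onto the polynomials of degree at most $p$, and $Ek(t,U)=1$. Symmetrizing in $U$ and $U'$, and writing $\chi_t=1_{(t,\infty)}$, we find
$$\kappa_1EU^2=\tfrac12E|U'-U|\,k(U,U')=\int\tfrac12E\{\chi_t(U')-\chi_t(U)\}^2k(U,U')\,dt=\int d(t)^2\,dt .$$
Finally $d(t)>0$ whenever $0<P(U>t)<1$, since a polynomial cannot take two different constant values on sets of positive measure. □

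*Step 6: proof of Theorem 5.* Multiply the entry of index $1$ in (3.13) by $w(x)$ and integrate over $x$. The remainder contributes $o_P(1/T)$. Put
$$\phi_x(u)=K_h(u-x),\qquad a_x(u)=K_h(u-x)\,e_1^TS^{-1}z((u-x)/h).$$
Since $e_1^TS^{-1}Ez(U)=0$, the function $a_x(u)$ has integral zero in each of its two variables. Note also that $\bar S=f(x)S+O(h)$.

The linear term has the form $n^{-1}\sum_i\{\psi_1(X_i)\varepsilon_i+\psi_2(X_i)\}$, with $\psi_1$ and $\psi_2$ supported in $J$. Here
$$\psi_1(u)=\int\frac{w(x)}{f(x)}a_x(u)\,dx+O(h)=O(h),$$
because $w/f$ is Lipschitz. The function $\psi_2$ has mean zero, and is $O(h)$ because $r$ is. By (3.5) and Condition 3 ii), the linear term is $O_P(hT^{-1/2})$.

In view of (3.14), it remains to show that $\int w\,e_1^TQ\,dx$ differs from its mean by $o_P(1/T)$. The entries of $S_n-\bar S-\langle\phi_x\rangle S$ are of the form $\langle\phi\rangle$ with $\int\phi=0$. Consequently, up to an error $O(h^{1/2}/T)$ in $L^1$, the variable $e_1^TQ$ is the sum of

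- (A) the product $f(x)^{-2}\langle\phi_x\rangle[a_x]$, and
- (B) finitely many products $\langle\phi\rangle[a]$ with $\int\phi=0$ and bounded coefficients.

Write the integral of any one of these against $w$ as $\int c(x)\langle\phi_x\rangle[a_x]\,dx$, now using $\phi_x$ and $a_x$ for the window functions concerned. By (3.6) and (3.11), its variance is
$$\frac1T\int\Big\|\int c(x)a_x(u)\langle\phi_x\rangle\,dx\Big\|_2^2\,\omega(u)f(u)\,du+\iint c(x)c(x')\,E\langle\phi_x\rangle[a_{x'}]\;E\langle\phi_{x'}\rangle[a_x]\,dx\,dx'+o(T^{-2}).$$

Consider the double integral. By (3.12), $T\,E\langle\phi_x\rangle[a_{x'}]$ is bounded. It tends to zero for fixed $x\ne x'$, because the kernel in (3.12) is continuous off the diagonal and one of the two window functions has integral zero. By dominated convergence, the double integral is $o(T^{-2})$.

In the first integral, the norm is $O((h/T)^{1/2})$. In case (B) this is immediate from (3.9). In case (A), since $\int a_x(u)\,dx=0$, we may replace $c(x)\langle\phi_x\rangle$ by $c(x)\langle\phi_x\rangle-c(u)\langle\phi_u\rangle$. For $|x-u|\le h$, the difference $\phi_x-\phi_u$ is a window function with integral zero, and $c=w/f^2$ is Lipschitz, so (3.9) applies again. The first term of the variance is therefore $O(h/T^2)$.

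We conclude that $T\int w\,e_1^TQ\,dx\to\kappa_1\int w/f$ in probability. Dividing by $h$ completes the proof. □

**Lemma 2.** *Let $\alpha$ be the strong mixing coefficients of a process.*

a) (Volkonskii and Rozanov (1959)) *If $\eta_1,\dots,\eta_k$ are bounded by $1$ in modulus and depend on successive stretches separated by at least $L$ steps, then*
$$\Big|E\prod_j\eta_j-\prod_jE\eta_j\Big|\le16(k-1)\alpha(L).$$

b) (Davydov's inequality; see Hall and Heyde (1980), Appendix III) *If $\eta$ depends on the past and $\eta'$ on the future at least $L$ steps later, and if $1<q,q'\le\infty$ with $1/q+1/q'<1$, then*
$$|E\eta\eta'-E\eta\,E\eta'|\le C\alpha(L)^{1-1/q-1/q'}\|\eta\|_q\|\eta'\|_{q'} .$$
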